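# The price of flexibility: oracle inequalities for Poisson hierarchical models with dependent latent components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the cost of not knowing the flexibility parameters in a correctly specified hierarchical model for $n$ Poisson counts. The cost is the total squared error of the posterior mean of the intensities, minus that of an oracle who knows the parameters. Suppose that the log-intensities are Gaussian given the parameters, and that their true marginal means and variances are bounded. Then the cost is at most $(1+\mathcal C)^3\exp\{O((\log n)^{3/4})\}$, where $\mathcal C$ measures the complexity of the prior. For penalised complexity priors on a fixed number of parameters, and under a Hölder condition on the covariance matrix, $\mathcal C$ is at most $O(\log n)$ plus a multiple of the true penalty. A bounded penalty therefore gives a total cost of $n^{o(1)}$. No identifiability, replication or decay of correlations is needed, and the truth may be a base model. For arbitrary log-concave latent distributions on a fixed cube, the cost is $O((\mathcal C+\log n)^3)$. The analogous statement for binary observations is false.

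## 1. Introduction

Bayesian models for counts are usually assembled from parts. A disease map may contain a spatial effect, an unstructured effect and a smooth function of a covariate, each with one or two parameters that govern its flexibility. Software for latent Gaussian models (Rue, Martino and Chopin, 2009) has made such models easy to fit, provided that priors are supplied for these parameters.

Simpson, Rue, Riebler, Martins and Sørbye (2017) gave a general recipe for doing so. Their *penalised complexity* (PC) prior is exponential in the distance $d=\sqrt{2\,\mathrm{KLD}}$ from a component to its base model. It is constructed one component at a time, without reference to the likelihood. Their last desideratum, D8, asks that the resulting estimators carry theoretical guarantees, and they note that essentially none existed for the models they had in mind. Their own risk calculations concern normal means, and they leave the large sample behaviour of hierarchical models open.

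Three things make this difficult. The latent field is drawn only once, and its coordinates may be strongly dependent. The flexibility parameters may lie on a boundary or be unidentifiable. Finally, with count data, the marginal likelihood is an intractable $n$-dimensional integral.

In this paper we do not try to estimate the flexibility parameters. We ask how much accuracy is lost by not knowing them. For Poisson latent Gaussian models whose true marginal means and variances are bounded, we show that the loss, summed over all $n$ observations, is at most $n^{o(1)}$ times a cubic in the complexity of the prior. We then bound this complexity for PC priors. The central step is an inequality which says that two log-concave latent models on a cube can rarely both explain the counts while giving very different estimates of the intensities.

### 1.1 The models and the loss

We consider
$$
y_i\mid\eta\ \stackrel{\text{ind}}{\sim}\ \mathrm{Poisson}(\mu_i),\quad \mu_i=e^{\eta_i},\quad i=1,\dots,n,\qquad \eta\mid\xi\sim P_\xi,\qquad \xi\sim\pi, \tag{1.1}
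$$
where $\pi$ is proper. Offsets, fixed effects and model components are all included in $\eta$. The main case is the *latent Gaussian model*, in which every $P_\xi$ is a possibly singular Gaussian. For $S\ge1$, we call $P_\xi$ *$S$-bounded* if $|\mathrm E\,\eta_i|\le S$ and $\mathrm{Var}\,\eta_i\le S^2$ for all $i$. This places no restriction on correlations.

Write $p_\xi(y)$ for the marginal likelihood and $\bar p=\int p_\xi\,\pi(d\xi)$. The oracle uses $\hat\mu_\xi=\mathrm E(\mu\mid y,\xi)$, while the statistician uses $\hat\mu=\mathrm E(\mu\mid y)$.

Fix a true value $\xi$. Let $\mathrm E_\xi$ refer to the experiment in which $(\eta,y)$ is generated from (1.1) given $\xi$, and $(\xi',\eta')$ is then drawn from the posterior. The *regret* is
$$
\mathrm E_\xi|\hat\mu-\mu|^2-\mathrm E_\xi|\hat\mu_\xi-\mu|^2=\mathrm E_\xi|\hat\mu-\hat\mu_\xi|^2 .
$$
By Jensen's inequality, it is at most
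$$
R(\xi)=\mathrm E_\xi|\hat\mu_{\xi'}-\hat\mu_\xi|^2 ,
$$
and our bounds are for this larger quantity. The norm $|\cdot|$ is Euclidean and is not divided by $n$.

We write $|\cdot|_1$ and $|\cdot|_\infty$ for the other usual vector norms, $\|\cdot\|$ for the operator norm, and $\ell=\log(en)$. The letter $C$ denotes an absolute constant that may change between appearances.

### 1.2 Outline

Section 2 reviews earlier work. Section 3 defines the complexity of a prior and bounds it for PC priors. Section 4 contains the risk results, which Section 5 applies to disease mapping. Section 6 discusses their limits. The proofs are in the Appendix.

## 2. A short tour of existing guarantees

### 2.1 Mixed model asymptotics

The regret is a familiar quantity in small area estimation. Prasad and Rao (1990) and Das, Jiang and Rao (2004) give second-order expansions for linear mixed models, and Jiang (2003) treats generalised linear mixed models with independent areas. These arguments expand around a consistent estimator of $\xi$, so they need growing information about the parameters. With non-Gaussian data and crossed effects, even consistency was a long-standing problem (Jiang, 2013).

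### 2.2 Empirical Bayes

When the intensities are independent draws from an unknown distribution on a bounded interval, the optimal total regret has order $(\log n/\log\log n)^2$ (Polyanskiy and Wu, 2021). Cannella, Teh, Han and Polyanskiy (2026) obtain nearly optimal regret for hierarchical Bayes rules, and Favaro and Fortini (2026) consider independent vectors of fixed dimension.

Much of this literature bounds the distance between two Bayes rules by the Hellinger distance between their marginals. The method originates with Jiang and Zhang (2009). It was adapted to counts by Shen and Wu (2022) and sharpened for Gaussian noise by Chen and Wu (2026). These inequalities concern fixed dimension. Han and Zhang (2026) allow correlated Gaussian noise, but compare Bayes rules that act on one coordinate at a time.

Our oracle borrows strength across all $n$ coordinates, and only one $n$-dimensional vector is observed. We know of no earlier bound on its advantage for counts under unrestricted dependence.

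### 2.3 Ideas that we borrow

Our recursion over differences of increasing order is a high-dimensional relative of that of Jiang and Zhang. It uses a Bochner identity for birth and death processes, as in Boudou, Caputo, Dai Pra and Posta (2006). Klartag and Putterman (2021) control derivatives of posterior means under Gaussian noise through the Poincaré inequality of the posterior. Iterating that inequality on Appell polynomials is a device from convex geometry, and Lemma 1 is a discrete version of it. Lemma 4 uses a standard concentration argument (Boucheron, Lugosi and Massart, 2013, Chapter 3). The passage from Hellinger affinities to posterior probabilities is in the spirit of Zhang (2006).

## 3. The complexity of a prior

### 3.1 A definition

The ratio of the posterior density to the prior density is
$$
O(\xi,y)=p_\xi(y)/\bar p(y).
$$
Its logarithm records how far the data have moved the prior. We evaluate it at the truth and at a posterior draw.

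**Definition 1.** The *complexity* of $\pi$ at $\xi$ is
$$
\mathcal C(\xi)=4\log \mathrm E_\xi\big[\{O(\xi,y)\,O(\xi',y)\}^{1/4}\big].
$$

Jensen's inequality gives $\mathcal C\ge0$. A uniform prior on $N$ models has $\mathcal C\le2\log N$.

The complexity can be bounded one component at a time. Suppose that $\eta$ is any function of components $x_j$ with densities $\pi(x_j\mid\xi_j)$, and that the pairs $(\xi_j,x_j)$ are independent a priori. Then
$$
\mathcal C(\xi)\le 2\sum_j\left[\log\int\frac{\pi(x_j\mid\xi_j)^{5/2}}{\pi(x_j)^{3/2}}\,dx_j+\log\int\Big\{\int\pi(x_j\mid\xi_j')^2\,\pi(d\xi_j')\Big\}^{1/2}dx_j\right]. \tag{3.1}
$$
Neither the design nor the likelihood appears on the right. However, the bound is infinite at a singular base model, such as a variance of zero, so we treat PC priors directly.

### 3.2 The complexity of a PC prior

Let there be $m$ flexibility parameters with independent PC priors. If $d_l$ and $\lambda_l$ are their distances and rates, then the penalties $t_l=\lambda_ld_l$ are standard exponential variables. We allow each to be truncated to $[0,a_l]$, where $a_l\le\infty$.

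**Theorem 1.** *Let $\eta\mid t\sim N(o,\Sigma(t))$, and give $t$ the prior above. Suppose that, for some $H,\kappa\ge1$, we have $a_l\ge1/H$, $\|\Sigma(0)\|\le H$ and*
$$
\|\Sigma(t)-\Sigma(t')\|\le H(1+|t|_1)^\kappa\,|t-t'|_1^{1/\kappa}\qquad\text{whenever }|t-t'|_1\le1. \tag{3.2}
$$
*Then, at every $S$-bounded truth,*
$$
\mathcal C\le5\sum_{l=1}^m\lambda_ld_l+C_\kappa\{m\log(enmH)+m^2S^2\},
$$
*where $C_\kappa$ depends only on $\kappa$.*

The proof is in Appendix A.2. Since $H$ enters through its logarithm, it may be any fixed power of $n$. Condition (3.2) is an upper bound only, so different parameter values may give the same model.

## 4. Risk results

### 4.1 Two models that explain the same counts

A small complexity ensures that the posterior favours values $\xi'$ for which $p_{\xi'}$ overlaps $p_\xi$. This does not by itself make the estimates close. By Robbins' formula,
$$
\hat\mu_{\xi,i}(y)=(y_i+1)\,p_\xi(y+e_i)/p_\xi(y),
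$$
so we must control a discrete gradient in $n$ directions at once. Log-concavity makes this possible.

**Theorem 2.** *Let $P$ and $Q$ be log-concave distributions for $\eta$ on $[-B,B]^n$, where $B\ge1$. Let $p,q$ be the resulting distributions of $y$, and let $a(y),b(y)$ be the resulting posterior means of $\mu$. For every $x\ge\ell$,*
$$
\sum_y\sqrt{p(y)q(y)}\ \mathbf 1\big\{|a(y)-b(y)|^2>e^{CB}x^3\big\}\le e^{-x}.
$$

The dimension enters only through the condition $x\ge\log(en)$. The distributions $P$ and $Q$ may be mutually singular.

The proof is in Appendix A.3, and the idea is as follows. Log-concavity bounds the differences of $a-b$ of every order, so that $a-b$ behaves like a polynomial of degree $O(\ell^2)$. If it is large, the log-likelihood ratio must then have a large variance, even after exponential tilting. This forces $p$ and $q$ apart.

### 4.2 Log-concave components with bounded range

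**Theorem 3.** *If every $P_\xi$ is log-concave and supported on $[-B,B]^n$, where $B\ge1$, then for every proper prior and every $\xi$,*
$$
R(\xi)\le e^{CB}\{\mathcal C(\xi)+\ell\}^3 .
$$

The proof is in Appendix A.4. The family may be non-parametric, and its members may be skewed or subject to convex constraints such as monotonicity.

### 4.3 Latent Gaussian models

A PC prior gives weight to arbitrarily large variances, so truncating the latent field to a small cube would remove too much prior mass. We show instead that the data exclude Gaussian models with many poorly determined coordinates. Each remaining model can be cut into a moderate number of convex pieces, to which Theorem 2 applies. This gives our main result.

**Theorem 4.** *Let every $P_\xi$ be Gaussian and let $\pi$ be any proper prior. If the true distribution $P_\xi$ is $S$-bounded, then*
$$
R(\xi)\le\{1+\mathcal C(\xi)\}^3\exp\big\{C\,S^{1/2}(\ell+S^2)^{3/4}\big\}.
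$$

The proof is in Appendix A.5. Only the truth has to be $S$-bounded. The other members of the family may have any means and covariances. Combining Theorems 1 and 4 gives a guarantee of the kind requested in D8.

**Corollary 1.** *In the setting of Theorem 1, let $n\ge2$ and $H\le n^\kappa$. At every $S$-bounded truth, including a base model,*
$$
R\le\Big(1+\sum_l\lambda_ld_l\Big)^3\exp\{C'(\log n)^{3/4}\},
$$
*where $C'$ depends only on $m$, $\kappa$ and $S$.*

Thus a bounded penalty gives a regret of $n^{-1+o(1)}$ per observation. Because $R$ concerns a posterior draw, the result also describes what happens under partial identifiability. The posterior for $\xi$ may remain diffuse, but on average the values that it supports give nearly the same fitted intensities.

### 4.4 Binary observations

These results do not follow from log-concavity of the likelihood alone. Let $\eta_i=\sigma v_i$, with independent standard normal $v_i$, and let $y_i$ be Bernoulli with logit $\eta_i$. For every $\sigma$ the observations are fair coin tosses, so $\mathcal C=0$ for every prior.

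The oracle estimate of the $i$th success probability is $\frac12+c(\sigma)(y_i-\frac12)$, where $c(0)=0<c(1)$. The two oracles are at squared distance $c(1)^2n/4$, while the data have the same distribution under both. Every estimator therefore has regret at least $c(1)^2n/16$ at $\sigma=0$ or at $\sigma=1$.

## 5. Disease mapping with the BYM model

Consider the model of Besag, York and Mollié (1991) on a connected graph with $n\ge2$ regions, parameterised as in Simpson et al. (2017):
$$
\eta_i=\log E_i+z_i^T\beta+\sigma\big(\sqrt{1-\phi}\,v_i+\sqrt\phi\,u_i^*\big).
$$
Here $v$ is standard normal and $u^*$ is the scaled intrinsic spatial effect, with covariance $V$. We give $\beta$ a fixed centred Gaussian prior and regard it as part of the latent field. The covariates and the offsets $\log E_i$ are assumed bounded.

The PC prior for $\sigma$ is exponential, with a fixed rate. If $V$ has eigenvalues $1+c_i$, the distance for $\phi\in[0,1)$ satisfies
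$$
d(\phi)^2=\sum_i\{\phi c_i-\log(1+\phi c_i)\}.
$$
The sum-to-zero constraint makes one $c_i$ equal to $-1$, so $d$ is unbounded. Requiring $\mathrm{Prob}(\phi<U)=\alpha$, for fixed $U,\alpha\in(0,1)$, gives $\lambda=-\log(1-\alpha)/d(U)$.

We first check (3.2). The function $d^2$ is convex, vanishes at zero and is at least $\phi^2/2$. Hence, for $\phi<\phi'$,
$$
\tfrac12(\phi'-\phi)^2\le d(\phi'-\phi)^2\le d(\phi')^2-d(\phi)^2 .
$$
The non-zero eigenvalues of the graph Laplacian lie in $[n^{-2},n]$, which gives $\|V\|\le2n^3$ after scaling. Thus $1/\lambda$ is polynomially bounded, and (3.2) holds with $\kappa=3$ and $H$ polynomial in $n$.

The penalty is also bounded uniformly over graphs. The identity $x-\log(1+x)=x^2\int_0^1s(1+sx)^{-1}ds$, applied to each term, gives
$$
d(\phi)/d(U)\le1/(U\sqrt{1-\phi}).
$$

For fixed true values $\sigma\ge0$ and $0\le\phi<1$, the regret is therefore at most $\exp\{O((\log n)^{3/4})\}$ whenever $\max_iV_{ii}$ stays bounded. By Theorems 1 and 4, it is still $n^{o(1)}$ when $\max_iV_{ii}=o(\log n)$. This is the only further condition on the graph. Recall that scaling sets the geometric mean of the $V_{ii}$ to one.

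Suppose that $\sigma>0$ and that $\max_iV_{ii}$ is bounded. The oracle risk is then at least a constant times $n$, since each $v_i$ remains uncertain even when $\beta$ and $u^*$ are revealed. The ratio of the risk under the PC prior to the oracle risk is therefore $1+O(n^{-1+o(1)})$.

## 6. Discussion

PC priors are built on the premise that sensible priors can be chosen for components before the full model is known. For Poisson latent Gaussian models, Corollary 1 supports this premise. Under its conditions, the cost of flexibility is governed by the penalty $\sum_l\lambda_ld_l$, up to a factor that grows more slowly than any power of $n$. Theorem 4 gives the same guarantee to any other prior of comparable complexity, so it does not single out PC priors as optimal.

The results have limits. They assume that the latent field is drawn from a member of the family. They concern posterior means of intensities, and say nothing about exceedance probabilities or coverage. The constants are large, and we do not claim that the exponents $3$ and $3/4$ are sharp. In particular, we do not know whether the factor $\exp\{O((\log n)^{3/4})\}$ can be replaced by a power of $\log n$, as it can on a fixed cube. Finally, Section 4.4 shows that any extension to other likelihoods must exclude some of them, and it would be useful to know which.

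## Appendix A: Proofs

### A.1 Standard facts

A log-concave distribution is one with a log-concave density on an affine subspace. We use the following facts.

**(F1)** Log-concavity is preserved by marginalisation, by conditioning on a convex set, and by reweighting with a log-concave function (Prékopa, 1973).

**(F2)** Suppose that the density is $e^{-W}$, where $W-|\eta|^2/(2K)$ is convex. Then $\mathrm{Var}\,g\le K\,\mathrm E|\nabla g|^2$ for smooth $g$ (Brascamp and Lieb, 1976). Also, $v\cdot\eta$ deviates from its mean by more than $s$ with probability at most $2\exp\{-s^2/(2K|v|^2)\}$ (Bakry, Gentil and Ledoux, 2014, Chapter 5).

**(F3)** Write $D_j\varphi(y)=\varphi(y+e_j)-\varphi(y)$. Independent Poisson counts with means $\mu_j$ satisfy $\mathrm{Var}\,\varphi\le\mathrm E\sum_j\mu_j(D_j\varphi)^2$ (Boucheron et al., 2013, Chapter 3).

**(F4)** If $N$ is Poisson with mean $\mu$, then $\mathrm{Prob}(N\le\mu/2)\le e^{-\mu/8}$, and $\mathrm EN^r\le(\mu+r)^r$ for positive integers $r$.

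### A.2 Proofs of (3.1) and Theorem 1

Let $\|p(y)\|_2^2=\int p_{\xi'}(y)^2\pi(d\xi')$. Hölder's inequality gives $\int p_{\xi'}^{5/4}d\pi\le\bar p^{3/4}\|p\|_2^{1/2}$. Therefore
$$
e^{\mathcal C/4}=\sum_y\int\frac{(p_\xi p_{\xi'})^{5/4}}{\bar p^{3/2}}\,\pi(d\xi')\le\Big(\sum_y\frac{p_\xi^{5/2}}{\bar p^{3/2}}\Big)^{1/2}\Big(\sum_y\|p\|_2\Big)^{1/2}. \tag{A.1}
$$
Both summands on the right are convex and homogeneous of degree one in the densities. By Jensen's inequality, the sums can only increase when $y$ is replaced by the components that generate it. The resulting integrals factorise, which proves (3.1).

For Theorem 1, constants may depend on $\kappa$. We first bound $O(t,y)$ at an arbitrary $t$. Put
$$
W=enmHe^S(1+|t|_1)(1+|y|_1),
$$
and write $\eta=o+\Sigma(t)^{1/2}w$ with $w\sim N(0,I_n)$. Applying (3.2) along the segment from $0$ to $t$ gives $\|\Sigma(t)\|\le W^C$.

The event $|\eta-o|_\infty\le1$ has probability at least $\exp(-W^C)$, and on it the likelihood is at least $\exp(-W^C)$. Hence $p_t(y)\ge\exp(-W^C)$. The likelihood never exceeds $2^{|y|_1}e^{-|\mu|_1/2}$, so
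$$
\mathrm{Prob}(|w|^2>T\text{ or }|\mu|_1>T\mid y,t)\le\frac{2^{n/2}e^{-T/4}+2^{|y|_1}e^{-T/2}}{p_t(y)}\le\frac12
$$
for a suitable $T=W^C$.

Take a cube of side $\delta$ that contains $t$ and lies in the support of the prior. For $t'$ in this cube, put $\eta'=o+\Sigma(t')^{1/2}w$. We have $\|\Sigma(t')^{1/2}-\Sigma(t)^{1/2}\|\le\|\Sigma(t')-\Sigma(t)\|^{1/2}$. We can therefore choose $\delta=W^{-C}\le1/(mH)$ so that
$$
|\eta'-\eta|_\infty\le(|y|_1+2T)^{-1}\qquad\text{whenever }|w|^2\le T .
$$
If also $|\mu|_1\le T$, replacing $\eta$ by $\eta'$ lowers the log-likelihood by at most one. Thus $p_{t'}(y)\ge p_t(y)/(2e)$ throughout the cube.

The cube has prior mass at least $\delta^me^{-|t|_1-1}$. It follows that
$$
O(t,y)\le e^{|t|_1}W^{Cm}\le e^{3|t|_1/2}Z(y),\qquad Z(y)=\{enmHe^S(1+|y|_1)\}^{Cm}.
$$

Now let $t$ be the truth. The Cauchy–Schwarz inequality under the joint prior distribution of $(t',y)$ gives
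$$
e^{\mathcal C/4}\le\Big(\sum_y\bar p\,O(t,y)^{5/2}Z^{1/2}\Big)^{1/2}\Big(\int e^{3|t'|_1/4}\pi(dt')\Big)^{1/2}\le2^m\big(e^{9|t|_1/4}\,\mathrm E_tZ^2\big)^{1/2}.
$$
Finally, $\mathrm E_t|\mu|_1^r\le n^re^{rS+r^2S^2/2}$. Together with (F4), this gives $\log\mathrm E_tZ^2\le C\{m\log(enmH)+m^2S^2\}$. ∎

### A.3 Proof of Theorem 2

Put $K=e^B$, so that all intensities lie in $[1/K,K]$. As $K\ge e$, absolute constants can be absorbed into $K^C$. Define
$$
f=\log(q/p),\qquad u=b-a .
$$
Robbins' formula gives $D_jf=\log(b_j/a_j)$. For $I=(i_1,\dots,i_k)\in\{1,\dots,n\}^k$, write $D_I=D_{i_1}\cdots D_{i_k}$ and $e_I=\sum_le_{i_l}$.

Let $\mathrm E_y$ denote posterior expectation under either prior. The negative log-likelihood has Hessian $\mathrm{diag}(\mu)\succeq K^{-1}I$. By (F2),
$$
\mathrm{Var}_y\,g\le K\,\mathrm E_y|\nabla_\eta g|^2,\qquad\|\mathrm{Cov}_y(\mu)\|\le K^3,\qquad\|\mathrm{Cov}_y(1/\mu)\|\le K^3, \tag{A.2}
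$$
where $1/\mu$ is taken coordinatewise.

**Lemma 1.** *If $g$ is bounded and $G(y)=\mathrm E_yg$, then for every $y$ and $k\ge1$,*
$$
\sum_{|I|=k}\{D_IG(y)\}^2\le(k!)^2K^{3k}\,\mathrm{Var}_y\,g .
$$

*Proof.* For $z\in\mathbb N_0^n$, let $\rho^y_z=e^{z\cdot\eta}/\mathrm E_ye^{z\cdot\eta}$. This is the density of the posterior at $y+z$ with respect to the posterior at $y$. For a symmetric array $T$ of order $k$, put
$$
A^y_T=\sum_IT_I\,D_I\rho^y_z\big|_{z=0},
$$
where the differences act on $z$. Then $\sum_IT_ID_IG(y)=\mathrm E_y(gA^y_T)$. Also $\mathrm E_yA^y_T=0$ for $k\ge1$.

We have $\partial_{\eta_j}\rho^y_z=z_j\rho^y_z$ and $\rho^y_{e_j+z}=\rho^y_{e_j}\rho^{y+e_j}_z$. In one variable, $D^r\{z\varphi(z)\}(0)=rD^{r-1}\varphi(1)$. These identities give
$$
\partial_{\eta_j}A^y_T=k\,\rho^y_{e_j}\,A^{y+e_j}_{T_j},
$$
where $T_j$ is obtained by fixing one index of $T$ at $j$. Since $\rho^y_{e_j}\le K^2$, (A.2) yields
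$$
\mathrm E_y(A^y_T)^2\le K^3k^2\sum_j\mathrm E_{y+e_j}\big(A^{y+e_j}_{T_j}\big)^2 .
$$
Induction on $k$ gives $\mathrm E_y(A^y_T)^2\le(k!)^2K^{3k}\sum_IT_I^2$. Take $T_I=D_IG(y)$ and apply the Cauchy–Schwarz inequality. ∎

Until the last step of the proof, fix $\mu^\circ\in[1/K,K]^n$. Let $\gamma$ be the distribution of independent Poisson counts with these means. For $\alpha\in[0,1]$ and $z\in\mathbb N_0^n$, consider the probability distribution $\omega(y)\propto\gamma(y)e^{\alpha f(y+z)}$. Define
$$
g_j(y)=\frac{(y_j+1)\,\omega(y+e_j)}{\omega(y)}\in[K^{-3},K^3],\qquad g_{ij}(y)=g_i(y)\,g_j(y+e_i)=g_{ji}(y).
$$

**Lemma 2.** *There is $\varrho=K^C$ such that, under $\omega$, every function $\varphi$ and vector field $v$ of polynomial growth satisfy*
$$
\Big(\mathrm E\sum_jg_jv_jD_j\varphi\Big)^2\le\mathrm{Var}(\varphi)\ \mathrm E\Big\{\sum_{i,j}g_{ij}(D_iv_j)^2+\varrho\sum_jg_jv_j^2\Big\}.
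$$

*Proof.* Put $\delta v(y)=\sum_j\{y_jv_j(y-e_j)-g_j(y)v_j(y)\}$. The rule $\mathrm E\{y_j\psi(y)\}=\mathrm E\{g_j(y)\psi(y+e_j)\}$ gives
$$
\mathrm E(\varphi\,\delta v)=\mathrm E\sum_jg_jv_jD_j\varphi ,
$$
and in particular $\mathrm E\,\delta v=0$. It remains to bound $\mathrm E(\delta v)^2$. Take $\varphi=\delta v$ in this identity and substitute
$$
D_j\delta v=v_j+\sum_iy_i(D_jv_i)(y-e_i)-\sum_iD_j(g_iv_i).
$$
A second use of the rule gives
$$
\mathrm E(\delta v)^2=\mathrm E\Big\{\sum_jg_jv_j^2+\sum_{i,j}g_{ij}\,D_iv_j\,D_jv_i-\sum_{i,j}g_ig_jN_{ij}v_iv_j\Big\},
$$
where $N_{ij}=g_{ij}/(g_ig_j)-1$. By symmetry of $g_{ij}$, the middle sum is at most $\sum g_{ij}(D_iv_j)^2$. It therefore suffices to show that $\|N\|\le K^C$.

Let $c^P_{ij}=\mathrm{Cov}(\mu_i,\mu_j)/(a_ia_j)$, computed under the $P$-posterior at $y+z$, and define $c^Q$ likewise. Then
$$
N_{ij}=\Big(\frac{1+c^Q_{ij}}{1+c^P_{ij}}\Big)^\alpha-1 .
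$$
Both matrices $c^P$ and $c^Q$ have norm at most $K^5$ by (A.2), and their entries satisfy $K^{-2}\le1+c_{ij}\le K^2$. Taylor's theorem gives
$$
|N_{ij}-\alpha(c^Q_{ij}-c^P_{ij})|\le K^C\{(c^P_{ij})^2+(c^Q_{ij})^2\}.
$$
The sum of squares in a row of a matrix is at most its squared norm. The symmetric remainder thus has absolute row sums at most $K^C$, and so has norm at most $K^C$. ∎

Write $\gamma_\alpha$ for $\omega$ when $z=0$, and $\mathrm E_\alpha$ for expectation under it. Thus $\gamma_0=\gamma$.

**Lemma 3.** *For every $\alpha\in[0,1]$, $\ \mathrm E_\alpha|u|^2\le1+K^C\ell^2\,\mathrm{Var}_\alpha f$.*

*Proof.* Let
$$
g_I(y)=e^{\alpha\{f(y+e_I)-f(y)\}}\prod_l\mu^\circ_{i_l}\le K^{3k},\qquad X_k=\mathrm E_\alpha\sum_{|I|=k}g_I\,|D_Iu|^2 .
$$
Then $X_0=\mathrm E_\alpha|u|^2$, and we may assume that $X_0\ge1$. Applying Lemma 1 to each coordinate of $a$ and $b$ gives
$$
X_k\le4n(k!)^2K^{6k+2}. \tag{A.3}
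$$

The measure $g_I\gamma_\alpha$ is proportional to $\omega$ with $z=e_I$, whose rates are $g_{(I,j)}/g_I$ and $g_{(I,i,j)}/g_I$. Apply Lemma 2 to it with $\varphi=D_Iu_l$ and $v_j=D_j\varphi$, bounding the variance by the second moment. Take square roots, sum over $I$ and $l$, and use the Cauchy–Schwarz inequality. The result is
$$
X_{k+1}^2\le X_k\,(X_{k+2}+\varrho X_{k+1}).
$$

The ratios $r_k=X_{k+1}/X_k$ thus satisfy $r_{k+1}\ge r_k-\varrho$ for as long as they are positive. Take $k=\lceil\ell\rceil$. If $r_0\ge2k\varrho$, then $X_k\ge(r_0/2)^k$, and (A.3) gives $r_0\le K^C\ell^2$. The same bound clearly holds if $r_0<2k\varrho$. Hence $X_1\le K^C\ell^2X_0$.

Finally, apply Lemma 2 with $z=0$, $\varphi=f$ and $v=u$. Since $u_jD_jf\ge u_j^2/K$,
$$
K^{-8}X_0^2\le K^C(X_1+X_0)\,\mathrm{Var}_\alpha f\le K^C\ell^2X_0\,\mathrm{Var}_\alpha f . \qquad ∎
$$

Now set
$$
M=\lceil8K^3x\rceil,\qquad h(y)=|u(y\wedge M)|,\qquad\Lambda^2=4K^8(K+M),\qquad\beta_0=\frac1{2\Lambda},
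$$
where the minimum is coordinatewise.

**Lemma 4.** *If $|\beta|\le\beta_0$, then $\mathrm E_0\exp\{\beta(h-\mathrm E_0h)\}\le2$.*

*Proof.* For a unit vector $v$ and either prior,
$$
\mathrm E_{y\pm e_j}(v\cdot\mu)-\mathrm E_y(v\cdot\mu)=\frac{\mathrm{Cov}_y(v\cdot\mu,\ \mu_j^{\pm1})}{\mathrm E_y\,\mu_j^{\pm1}} .
$$
For each choice of sign, (A.2) shows that the sum over $j$ of the squares is at most $K^8$.

Given $y$, choose $v$ with $v\cdot u(y\wedge M)=h(y)$. Then $h(y')\ge v\cdot u(y'\wedge M)$ for all $y'$. Moreover, $h(y-e_j)=h(y)$ when $y_j>M$. It follows that
$$
\sum_j\Big[\mu_j^\circ\{h(y)-h(y+e_j)\}_+^2+y_j\{h(y)-h(y-e_j)\}_+^2\Big]\le\Lambda^2 ,
$$
and that neighbouring values of $h$ differ by at most $2K^4\le\Lambda$.

Apply (F3) to $e^{\beta h/2}$. The edge from $y$ to $y+e_j$ has weight $\gamma(y)\mu^\circ_j=\gamma(y+e_j)(y_j+1)$. Assigning each edge to the endpoint at which $h$ is larger gives
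$$
\mathrm{Var}_0(e^{\beta h/2})\le\tfrac14e^{1/2}\beta^2\Lambda^2\,\mathrm E_0e^{\beta h}\le\tfrac12\beta^2\Lambda^2\,\mathrm E_0e^{\beta h}.
$$
Thus $\mathrm E_0e^{\beta h}\le e^{\beta^2\Lambda^2}(\mathrm E_0e^{\beta h/2})^2$. Iterating gives $\mathrm E_0e^{\beta h}\le\exp(\beta\mathrm E_0h+2\beta^2\Lambda^2)$, and $e^{1/2}<2$. ∎

*Completion of the proof.* Under each of $\gamma_\alpha$, $p$ and $q$, the $r$th factorial moment of $y_j$ is at most $K^{3r}$. Hence $\mathrm E\,2^{y_j}\le e^{K^3}$, and
$$
\mathrm{Prob}(|y|_\infty>M)\le ne^{K^3}2^{-M}\le e^{-3K^3x}. \tag{A.4}
$$

Let $F(\alpha)=\log\mathrm E_0e^{\alpha f}$, so that $F(0)=0$ and $F''(\alpha)=\mathrm{Var}_\alpha f$. Define
$$
\Gamma=\tfrac12F(1)-F(\tfrac12)=\tfrac12\int_0^1\min(s,1-s)\,F''(s)\,ds .
$$
There is an $\alpha\in[\frac14,\frac12]$ with $F''(\alpha)\le32\Gamma$. For this $\alpha$, Lemma 3, (A.4) and the bound $h\le K\sqrt n$ give
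$$
\mathrm E_\alpha h\le2+K^C\ell\sqrt\Gamma .
$$
Also $\mathrm{KLD}(\gamma_\alpha\|\gamma)=\int_0^\alpha sF''(s)\,ds\le2\Gamma$. The entropy inequality and Lemma 4 with $\beta=-\beta_0$ therefore give $\beta_0(\mathrm E_0h-\mathrm E_\alpha h)\le2\Gamma+1$. Since $\beta_0^2\ell^2\le x$, we conclude that
$$
\beta_0\,\mathrm E_0h\le3\Gamma+K^Cx .
$$

Convexity gives $F(\frac34)\le\frac34F(1)-\frac12\Gamma$. With $\beta=\beta_0/9$, Hölder's inequality and Lemma 4 now yield
$$
\mathrm E_0e^{f/2+\beta h}\le e^{2F(3/4)/3}\,(\mathrm E_0e^{3\beta h})^{1/3}\le\exp\{\tfrac12F(1)+K^Cx\},
$$
because the terms in $\Gamma$ cancel.

Finally, average over $\mu^\circ=e^\eta$ with $\eta\sim P$. The average of $\gamma$ is $p$, and the average of $e^{F(1)}$ is $\sum_yq(y)=1$. Hence
$$
\sum_y\sqrt{pq}\ e^{\beta h}\le\exp(K^Cx).
$$
As $1/\beta\le K^C\sqrt x$, Markov's inequality shows that $\{h^2>K^Cx^3\}$ has $\sqrt{pq}$-mass at most $e^{-2x}$ for large enough $C$. By (A.4), the set on which $h\ne|u|$ has mass at most $e^{-3K^3x}$. These two bounds sum to less than $e^{-x}$. ∎

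### A.4 Proof of Theorem 3

For non-negative functions $\tilde p$ and $\tilde q$, call $\sum_y\sqrt{\tilde p\tilde q}$ their *affinity*. It is subadditive in each argument.

**Lemma 5.** *Suppose that $\tilde p\le p_\xi$ and $\tilde q_{\xi'}\le p_{\xi'}$ have affinity at most $\varepsilon$ for every $\xi'$. Then*
$$
\sum_y\int\frac{\tilde p\,\tilde q_{\xi'}}{\bar p}\,\pi(d\xi')\le\varepsilon^{1/3}e^{\mathcal C/6}.
$$

*Proof.* The integrand is at most
$$
\big(\sqrt{\tilde p\tilde q_{\xi'}}\big)^{1/3}\big\{(p_\xi p_{\xi'})^{5/4}/\bar p^{3/2}\big\}^{2/3}.
$$
Apply Hölder's inequality and the equality in (A.1). ∎

We use the lemma as follows. Let $\tilde p(y)$ be the joint probability of $y$ and some event under $\xi$, and let $\tilde q_{\xi'}(y)$ be the joint probability of $y$ and a second event under $\xi'$. The left side is then the probability that the truth satisfies the first event and the posterior draw satisfies the second.

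For Theorem 3, take $x=\mathcal C+3\ell$. By Theorem 2 and Lemma 5, the event $|\hat\mu_{\xi'}-\hat\mu_\xi|^2>e^{CB}x^3$ has probability at most $e^{-x/3+\mathcal C/6}\le1/n$. The squared distance never exceeds $ne^{2B}$, and the result follows. ∎

### A.5 Proof of Theorem 4

Assume that $\mathcal C<\infty$, and put
$$
\ell_S=\ell+S^2,\qquad B=7S\sqrt{\ell_S},\qquad K=e^B,\qquad B'=3\sqrt{B\ell_S},\qquad L=\lceil\mathcal C+51\ell_S\rceil .
$$
Then $B'\ge B\ge9$ and $B'=3\sqrt7\,S^{1/2}\ell_S^{3/4}$. Under the truth, the event $\mathcal A=\{|\eta|_\infty\le B\}$ fails with probability at most $2ne^{-18\ell_S}\le e^{-17\ell_S}$. Let $\tilde p(y)$ be the joint probability of $y$ and $\mathcal A$.

Fix an arbitrary Gaussian $Q=P_{\xi'}$. By the affinity of an event concerning $(\eta',y)$, we mean the affinity between $\tilde p$ and the joint probability of $y$ and that event under $Q$. Steps 1 to 4 discard events of total affinity at most $e^{-L}$ and compare the estimates on what remains.

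**Step 1: a test.** For a single count $N$, define
$$
\tau(N)=\mathbf 1\{N\ge1\}-2K^{20}\,\mathbf 1\{N>K^2/2\}.
$$
If its log-intensity $\theta$ lies in $[-B,B]$, then
$$
\mathrm E\tau\ge\frac1{2K}-2K^{20}e^K2^{-K^2/2}\ge\frac1{3K}.
$$
We claim that $\mathrm E\tau\le1/(10K)$ in each of two cases:

1. $\theta$ is fixed and $|\theta|>2B$;
2. $\theta$ is Gaussian, with any mean and with variance greater than $B$.

If $\theta\le-2B$, then $\mathrm{Prob}(N\ge1)\le K^{-2}$. If $\theta>2B$, then $\mathrm{Prob}(N>K^2/2)\ge\frac12$. This settles case 1.

In case 2, if $\mathrm{Prob}(\theta>-2B)<K^{-2}$, then $\mathrm E\tau\le2K^{-2}$. Otherwise $-2B$ lies at most $2\sqrt B$ standard deviations above the mean, so $2B$ lies at most $6\sqrt B$ standard deviations above it. Then $\mathrm{Prob}(\theta>2B)\ge K^{-20}$, and $\mathrm E\tau\le0$. This proves the claim.

Compare the average of $\tau(y_i)$ over $k$ specified coordinates with $1/(5K)$. Suppose that under the alternative these terms have successive conditional means at most $1/(10K)$. By the Azuma–Hoeffding inequality, applied conditionally on $\eta\in\mathcal A$ for the truth, both error probabilities are at most $\exp(-k/K^{44})$. By the Cauchy–Schwarz inequality, the affinity is then at most
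$$
2\exp\{-k/(2K^{44})\}. \tag{A.5}
$$

**Step 2: removing large variances.** Let $r=\lceil4K^{44}L\rceil$. Select coordinates successively, each time taking the first whose conditional variance under $Q$, given those already selected, exceeds $B$. If $r$ coordinates can be selected, then case 2 and (A.5) bound the affinity of the whole space by $2e^{-2L}$, and we discard everything.

Otherwise, write $\eta'=z+\zeta$, where $z$ is the conditional mean given the selected coordinates. Both terms are affine functions of $\eta'$. The vector $z$ lies in an affine space of dimension less than $r$, and $\mathrm{Var}\,\zeta_i\le B$ for all $i$.

**Step 3: convex cells.** We partition according to $\zeta_1,\dots,\zeta_n$ in turn, ignoring cells of probability zero. At stage $i$, let $c_i$ be the conditional mean of $\zeta_i$ in the current cell. Split that cell into
$$
\{\zeta_i<c_i-B'\},\qquad\{|\zeta_i-c_i|\le B'\},\qquad\{\zeta_i>c_i+B'\},
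$$
and call $i$ *exceptional* in the two outer parts.

Every cell is convex. Write $\zeta$ as a linear image of a standard Gaussian and apply (F2). This shows that the conditional probability that $i$ is exceptional is at most $2e^{-B'^2/(2B)}\le1/(en)$. The probability of $4L$ or more exceptional coordinates is therefore at most $e^{-4L}$. We discard this event, which has affinity at most $e^{-2L}$. A remaining cell is determined by the positions and signs of its exceptions, so there are at most $(2n+1)^{4L}$ such cells.

Split each of them further, according to whether each $z_i+c_i$ lies below, in or above $[-3B',3B']$. In dimension less than $r$, a collection of $2n$ half-spaces produces at most $(2n+1)^r$ membership patterns. There are thus at most $e^{4r\ell}$ convex cells in total.

Within a cell, call a non-exceptional coordinate *far* if $|z_i+c_i|>3B'$, and *ordinary* otherwise. Far coordinates satisfy $|\eta_i'|>2B$, and ordinary ones satisfy $|\eta_i'|\le4B'$.

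Put $x=4r\ell+2L$. Discard every cell with at least $4K^{44}x$ far coordinates. By case 1 and (A.5), their total affinity is at most $2e^{4r\ell-2x}\le2e^{-2L}$.

Also discard the event $|\mu'|_\infty>32KL$, where $\mu'=e^{\eta'}$. The test $|y|_\infty>16KL$ has error probability at most $ne^K2^{-16KL}$ on $\mathcal A$, and at most $e^{-4KL}$ on this event by (F4). The affinity of the event is therefore at most $2e^{-2L}$. What is left of each cell is still convex.

**Step 4: applying Theorem 2.** For a remaining cell $E$, let $J$ be its set of exceptional or far coordinates, and put
$$
a(y)=\mathrm E(\mu\mid y,\xi,\mathcal A),\qquad b^E(y)=\mathrm E(\mu'\mid y,\xi',E).
$$
Condition on $y_J$. By (F1), the distributions of the ordinary coordinates under $P_\xi(\cdot\mid\mathcal A,y_J)$ and $Q(\cdot\mid E,y_J)$ are log-concave. Both are supported on the cube with half-width $4B'$.

Apply Theorem 2 to this pair, and then sum over $y_J$, using that the two distributions of $y_J$ have affinity at most one. We find that the event
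$$
\eta'\in E,\qquad\sum_{i\notin J}\{a_i(y)-b^E_i(y)\}^2>e^{CB'}x^3
$$
has affinity at most $e^{-x}$. We discard these events too, at a total cost of at most $e^{4r\ell-x}=e^{-2L}$.

The discarded affinities add up to at most $6e^{-2L}\le e^{-L}$. The coordinates in $J$ contribute at most $(4K^{44}x+4L)(32KL)^2$ to $|a-b^E|^2$. Since $\ell_S\le e^{B'}$, every pair $(\eta',y)$ that has not been discarded satisfies
$$
|a(y)-b^E(y)|^2\le e^{CB'}(1+\mathcal C)^3 , \tag{A.6}
$$
where $E$ is the cell containing $\eta'$.

**Step 5: the risk.** Let $\mathcal G$ be the event that $\mathcal A$ holds and that $(\eta',y)$ is not discarded for the sampled $\xi'$. By Lemma 5,
$$
\mathrm{Prob}_\xi(\mathcal G^c)\le e^{-17\ell_S}+e^{-L/3+\mathcal C/6}\le2e^{-17\ell_S}.
$$

Given $(y,\xi')$, the vectors $\eta$ and $\eta'$ are independent, and
$$
\hat\mu_{\xi'}-\hat\mu_\xi=\mathrm E_\xi(\mu'-\mu\mid y,\xi').
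$$
The event $\mathcal G$ depends on these vectors only through $\mathbf 1_{\mathcal A}$ and the cell containing $\eta'$. Hence
$$
\mathrm E_\xi\{(\mu'-\mu)\mathbf 1_{\mathcal G}\mid y,\xi'\}=\mathrm E_\xi\{(b^E-a)\mathbf 1_{\mathcal G}\mid y,\xi'\}.
$$
By (A.6) and the Cauchy–Schwarz inequality,
$$
R(\xi)\le2e^{CB'}(1+\mathcal C)^3+2\big\{\mathrm E_\xi|\mu'-\mu|^4\ \mathrm{Prob}_\xi(\mathcal G^c)\big\}^{1/2}. \tag{A.7}
$$

It remains to bound the fourth moment. Under any $\xi'$, the event $\{|\mu'|_1>s,\ |y|_1\le s/2\}$ has probability at most $e^{-s/8}$, by (F4). Its affinity with $p_\xi$ is thus at most $e^{-s/16}$. Lemma 5 gives
$$
\mathrm{Prob}_\xi(|\mu'|_1>s)\le\mathrm{Prob}_\xi(|y|_1>s/2)+e^{\mathcal C/6-s/48}.
$$
By $S$-boundedness and (F4), both $\mathrm E_\xi|\mu|_1^4$ and $\mathrm E_\xi|y|_1^4$ are at most $Ce^{12\ell_S}$. Integrating the tail bound gives
$$
\mathrm E_\xi|\mu'-\mu|^4\le C\{e^{12\ell_S}+(1+\mathcal C)^4\}.
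$$
The last term of (A.7) is therefore at most $C(1+\mathcal C)^2$, which completes the proof. ∎

## References

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Besag, J., York, J. and Mollié, A. (1991). Bayesian image restoration, with two applications in spatial statistics. *Ann. Inst. Statist. Math.* **43**, 1–20.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Boudou, A.-S., Caputo, P., Dai Pra, P. and Posta, G. (2006). Spectral gap estimates for interacting particle systems via a Bochner-type identity. *J. Funct. Anal.* **232**, 222–258.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* **22**, 366–389.

Cannella, N., Teh, A., Han, Y. and Polyanskiy, Y. (2026). Universal priors: solving empirical Bayes via Bayesian inference and pretraining. arXiv:2602.15136.

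Chen, J. and Wu, Y. (2026). Sharp regret–Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

Das, K., Jiang, J. and Rao, J. N. K. (2004). Mean squared error of empirical predictor. *Ann. Statist.* **32**, 818–840.

Favaro, S. and Fortini, S. (2026). Merging of Bayes and quasi-Bayes empirical Bayes procedures for Poisson compound decisions. arXiv:2607.02340.

Han, Q. and Zhang, C.-H. (2026). Empirical Bayes for correlated Gaussian sequence model. arXiv:2607.03596.

Jiang, J. (2003). Empirical best prediction for small-area inference based on generalized linear mixed models. *J. Statist. Plann. Inference* **111**, 117–127.

Jiang, J. (2013). The subset argument and consistency of MLE in GLMM: answer to an open problem and beyond. *Ann. Statist.* **41**, 177–195.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* **37**, 1647–1684.

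Klartag, B. and Putterman, E. (2021). Spectral monotonicity under Gaussian convolution. arXiv:2107.09496.

Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

Prasad, N. G. N. and Rao, J. N. K. (1990). The estimation of the mean squared error of small-area estimators. *J. Amer. Statist. Assoc.* **85**, 163–171.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34**, 335–343.

Rue, H., Martino, S. and Chopin, N. (2009). Approximate Bayesian inference for latent Gaussian models by using integrated nested Laplace approximations. *J. R. Stat. Soc. B* **71**, 319–392.

Shen, Y. and Wu, Y. (2022). Empirical Bayes estimation: when does $g$-modeling beat $f$-modeling in theory (and in practice)? arXiv:2211.12692.

Simpson, D., Rue, H., Riebler, A., Martins, T. G. and Sørbye, S. H. (2017). Penalising model component complexity: a principled, practical approach to constructing priors. *Statist. Sci.* **32**, 1–28. arXiv:1403.4630.

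Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* **34**, 2180–2210.
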